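\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Aloe}{\texttt{AloePri}}
\newcommand{\M}{\mathcal{M}}

\title{A Simpler and Corrected Privacy Proof for AloePri\\
via Row Counting (Technical Report)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Aloe{} hides a prompt from a language-model server by secretly permuting the
vocabulary and adding Gaussian noise to the model. The main theorem of Lin et al.\
assigns it a R\'enyi-metric differential privacy budget $\epsilon_0$, which is a
function of a token-noise parameter $\epsilon_1$, a weight-noise parameter
$\epsilon_2$, and the vocabulary size $n$. We give a half-page proof of the budget
$\min\{\epsilon_1,8\epsilon_2/\pi^2\}$. It needs only data processing, the divergence
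of two Gaussians, and the fact that $r$ transpositions move at most $2r$ rows of a
matrix. This budget implies the original theorem whenever
$\epsilon_1\ge6\epsilon_2/5$, improves on it by a factor of more than $n-1$ for large
$\epsilon_1$, and never exceeds $(1+\frac1{4n-5})\epsilon_0$. A few more lines give
$\epsilon_0$ itself when $\epsilon_1\le\frac12\log\epsilon_2$. We do not prove the
printed statement for all parameters, because it is false: an explicit model violates
it whenever $3\log\epsilon_2\le\epsilon_1\le\epsilon_2/2200$. Both of our conditions on
$\epsilon_1$ are therefore necessary up to absolute constants.
\end{abstract}

\section{Introduction}

A client who queries a remotely hosted large language model (LLM) normally shows the
host its prompt. Lin et al.~\cite{lin} designed \Aloe{} to limit this exposure without
changing the serving software. The client renames all tokens by a secret permutation
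and uploads a noisy model that has been renamed in the same way. A privacy proof for
this design has two sources of protection to account for:
\begin{enumerate}
\item \textbf{Token Noise.} The prompt is perturbed, before renaming, by an exponential
mechanism with parameter $\epsilon_1$.
\item \textbf{Weight Noise.} Gaussian noise makes it harder to read the permutation
off the uploaded weights. Its effect is summarized by a parameter $\epsilon_2$.
\end{enumerate}

Theorem~4 of \cite{lin} combines the two into a budget $\epsilon_0$, recalled in
\eqref{eq:claimed} below. Its proof, the only one we know of, passes through six
auxiliary theorems. It uses matrix logarithms and geodesics on the unitary group to
bound the Gaussian cost of $r$ transpositions by $\epsilon_2r^2$. Since the desired
guarantee is linear in $r$, it then needs a squared-metric privacy notion, a coupling
under the $\chi^2$-divergence, and an optimization that divides the transpositions
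between the two kinds of noise.

Our observation is that the Gaussian cost is linear from the start. It is a sum over
the rows of a matrix, and $r$ transpositions move at most $2r$ rows. Nothing is then
gained by dividing the transpositions, so we charge all of them to whichever noise is
cheaper. This removes the geometry, the auxiliary privacy notion, the composition
theorem, and the optimization.

The optimization in \cite{lin} also contains an error: it replaces a minimum over
integers by a minimum over reals. We show that the error affects the statement as well
as the proof.

This report makes three contributions.
\begin{itemize}
\item We give a short proof of a privacy guarantee for \Aloe{} at every R\'enyi order.
It is at least as strong as the bound that \cite{lin} reaches before the erroneous
step. (Section~\ref{sec:main})
\item We obtain the printed budget exactly for large and for small $\epsilon_1$, and
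within a factor $1+\frac1{4n-5}$ for all parameters. (Section~\ref{sec:claimed})
\item We disprove the printed budget for intermediate $\epsilon_1$, using only what
the server actually receives. (Section~\ref{sec:claimed})
\end{itemize}

\section{Related Works}

\subsection{Analyses based on Differential Privacy}

\textbf{Privacy Notions.} R\'enyi-metric differential privacy (RmDP), as defined in
\cite{lin}, joins R\'enyi differential privacy~\cite{mironov} with metric differential
privacy~\cite{metric}. The exponential mechanism and its likelihood-ratio bound are due
to McSherry and Talwar~\cite{mt}.

\textbf{Proof Techniques.} The closest work is Appendix~C of \cite{lin}. We keep its
idea that a uniform secret permutation can absorb a relabeling of the prompt, but we
invoke none of its theorems. For small $\epsilon_1$ we use the order-two case of
Steinke's conversion from pure to R\'enyi privacy (see \cite[Proposition~7]{hm}). We
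reprove that case by the argument behind the Bhatia--Davis inequality~\cite{bd}.

\subsection{Attacks based on Weight Products}

The key matrices of \Aloe{} cancel when suitable uploaded weights are multiplied.
Lin et al.\ list several such products in their attack evaluation
\cite[Appendix~D.1]{lin}, and our counterexample uses one of them. Gu et
al.~\cite{gu} use this kind of cancellation to recover almost the whole permutation on
real models. They measure recovery rates experimentally. To test the RmDP formula we
need instead a provable lower bound on a divergence.

\section{Preliminaries}

\subsection{System and Threat Model}

The setting is that of Theorem~4 of \cite{lin}. The server knows the plaintext model
and the algorithm. It receives the obfuscated model and one obfuscated prompt, and may
perform any computation on them.

\subsection{Notations}

The vocabulary is $\mathbb Z_n$ with $n\ge2$, prompts lie in $\mathbb Z_n^l$, and the
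hidden size is $m\ge2$. A permutation $g\in S_n$ acts on a prompt by $(gx)_k=g(x_k)$.
It acts on a matrix with $n$ rows by moving row $j$ to position $g(j)$. We write
$\lambda_1(A)\ge\lambda_2(A)$ for the top two singular values of $A$, and $\|A\|_F$
for its Frobenius norm. Logarithms are natural.

\subsection{R\'enyi Divergence}

For $\alpha>1$ and $P\ll Q$, let
$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P[(dP/dQ)^{\alpha-1}]$. A random variable
inside $D_\alpha$ stands for its law. We use two standard facts~\cite{veh,mironov}.

\textbf{Data Processing.} Applying the same randomized map to $P$ and $Q$ does not
increase $D_\alpha(P\|Q)$.

\textbf{Gaussian Formula.} Completing the square gives
$D_\alpha(\mathcal N(\mu,I)\,\|\,\mathcal N(\nu,I))=\frac\alpha2\|\mu-\nu\|^2$.

\section{AloePri}

We recall the parts of the construction in \cite{lin} that matter for privacy.

\subsection{Offline Model Obfuscation}

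Let $W_e\in\mathbb R^{n\times m}$ be the embedding matrix and
$W_h\in\mathbb R^{m\times n}$ the model head. The client forms $W_e^\star$ and
$W_h^\star$ by adding independent centered Gaussian noise to every entry, with standard
deviations $\sigma_e>0$ and $\sigma_h>0$.\footnote{This is the role of
$\sigma_e,\sigma_h$ in Appendix~C of \cite{lin}. In its Section~5.2.2 these symbols are
the standard deviations of the weights, and the noise is further scaled by coefficients
$\alpha_e,\alpha_h$. The conventions agree when $\alpha_e=\alpha_h=1$, which is the
case in our counterexample.} It draws a uniform $\tau\in S_n$, with permutation matrix
$\Pi$, and key matrices satisfying $\hat P\hat Q=I$. It uploads
\begin{equation}\label{eq:upload}
\widetilde W_e=\Pi W_e^\star\hat P,\qquad \widetilde W_h=\hat QW_h^\star\Pi^T,
\end{equation}
along with the other obfuscated layers. The keys and those layers are jointly
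independent of $\tau$, the noise, and the prompt. We denote the whole upload by
$\widetilde\theta$.

\subsection{Online Inference}

\begin{definition}[Permutation Metric \cite{lin}]
The distance $d(x,x')$ is the least $r$ such that $x'=hx$ for a product $h\in S_n$ of
$r$ transpositions.
\end{definition}

If no permutation takes $x$ to $x'$, we set $d(x,x')=\infty$. Finite distances are at
most $n-1$. For $\epsilon_1>0$, the token mechanism $\M_1(x)$ has law
\[
p_x(y)=\frac{e^{-\epsilon_1d(x,y)}}{Z_x},\qquad Z_x=\sum_y e^{-\epsilon_1d(x,y)},
\]
and uses fresh randomness. The server's view is
$\M(x)=(\tau\M_1(x),\widetilde\theta)$.

\section{Security Analysis}

We first recall the claim of \cite{lin}. We then state our guarantee and compare the
two.

\subsection{R\'enyi-metric Differential Privacy}

\begin{definition}[RmDP \cite{lin}]
A mechanism $\M$ is $(\alpha,\epsilon,d)$-RmDP if
$D_\alpha(\M(x)\|\M(x'))\le\epsilon\,d(x,x')$ for all $x,x'$ at finite distance.
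\end{definition}

Theorem~4 of \cite{lin} asserts that \Aloe{} is $(2,\epsilon_0,d)$-RmDP, where
\begin{equation}\label{eq:claimed}
\epsilon_0=
\begin{cases}
\epsilon_1-\dfrac{\epsilon_1^2}{4(n-1)\epsilon_2},&\epsilon_1\le2(n-1)\epsilon_2,\\[8pt]
(n-1)\epsilon_2,&\text{otherwise},
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:eps2}
\epsilon_2=\pi^2\left(\frac{\lambda_1^2(W_e)+\lambda_2^2(W_e)}{2\sigma_e^2}
+\frac{\lambda_1^2(W_h)+\lambda_2^2(W_h)}{2\sigma_h^2}\right).
\end{equation}

\subsection{Security Analysis of Private Tokens}\label{sec:main}

Place the two weight matrices side by side, each in units of its noise:
\[
W=\big[\,W_e/\sigma_e\ \ \ W_h^T/\sigma_h\,\big]\in\mathbb R^{n\times2m}.
\]
Let $w_j$ be row $j$ of $W$, and let $\Delta=\max_{i,j}\|w_i-w_j\|$. The following is
our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}[Privacy of \Aloe]\label{thm:main}
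For every $\alpha>1$, \Aloe{} is $(\alpha,\min\{\epsilon_1,\alpha\Delta^2\},d)$-RmDP.
In particular, it is $(2,\min\{\epsilon_1,8\epsilon_2/\pi^2\},d)$-RmDP.
\end{theorem}

\begin{remark}
For prompts at distance $r$, Appendix~C.6 of \cite{lin} reaches the bound
\[
\min_{i\in\{0,\dots,r\}}\big(\epsilon_1(r-i)+\epsilon_2i^2\big).
\]
Since $i^2\ge i$, this is at least $r\min\{\epsilon_1,\epsilon_2\}$, so
Theorem~\ref{thm:main} implies it for all parameters. The next step of \cite{lin},
written with the sign $\approx$, substitutes the real minimum and leads to
\eqref{eq:claimed}. That step is invalid: for $r=1$ and $\epsilon_1\le\epsilon_2$, the
integer minimum is $\epsilon_1$, which exceeds $\epsilon_0$.
\end{remark}

\subsection{Comparison with the Printed Budget}\label{sec:claimed}

The next theorem recovers the claim of \cite{lin} outside an intermediate range of
$\epsilon_1$, and bounds the loss inside it (proof in Appendix~\ref{app:recover}).

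\begin{theorem}[Validity of the Printed Budget]\label{thm:recover}
For every model, the following statements hold.
\begin{enumerate}
\item[(a)] \Aloe{} is $(2,(1+\frac1{4n-5})\epsilon_0,d)$-RmDP for every $\epsilon_1>0$.
\item[(b)] \Aloe{} is $(2,\epsilon_0,d)$-RmDP if $\epsilon_1\ge6\epsilon_2/5$.
\item[(c)] \Aloe{} is $(2,\epsilon_0,d)$-RmDP if
$\epsilon_1(1+\epsilon_1)e^{\epsilon_1}\le4\epsilon_2$, and in particular if
$\epsilon_1\le\frac12\log\epsilon_2$.
\end{enumerate}
\end{theorem}

The intermediate range cannot be removed (proof in Appendix~\ref{app:counter}).

\begin{theorem}[Counterexample]\label{thm:counter}
Let $n\ge36$, $m\ge2$ and $l\ge1$. Let $W_e$ have one entry equal to $1$ and all others
equal to $0$, and let $W_h=W_e^T$. Let $\sigma_e=\sigma_h$ be the standard deviation of
the entries of $W_e$. Then \Aloe{} is not $(2,\epsilon_0,d)$-RmDP whenever
\[
\log(8n^2\epsilon_2)\le\epsilon_1\le\epsilon_2/2200.
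\]
The left endpoint is at most $3\log\epsilon_2$.
\end{theorem}

For example, $n=10^5$ and $m=4096$ give $\epsilon_2\approx4.04\times10^9$, and the
printed theorem fails for $48\le\epsilon_1\le1.8\times10^6$. The reason is that
\eqref{eq:claimed} promises a saving over $\epsilon_1$ that decays only like
$1/\epsilon_2$, whereas the server can identify a token with error exponentially small
in $\epsilon_2$.

\begin{remark}
Lin et al.\ note as a consequence of their theorem that the budget is strictly below
$\epsilon_1$. This consequence is true for all parameters, by inequality
\eqref{eq:strict} below. That inequality uses the token noise alone.
\end{remark}

\section{Discussion and Future Work}

\noindent\textbf{Scope of the Guarantee.} As in \cite{lin}, the guarantee compares only
prompts that differ by a renaming of tokens, so it does not hide their pattern of
repetitions. It also gives little protection when both $\epsilon_1$ and $\Delta$ are
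large. Theorem~\ref{thm:main} is therefore compatible with the attacks in \cite{gu}.

\noindent\textbf{Exact Thresholds.} Theorems~\ref{thm:recover} and~\ref{thm:counter}
locate both ends of the range where \eqref{eq:claimed} can fail, up to absolute
constants. We have not determined the best constants. In the undecided ranges,
Theorem~\ref{thm:recover}(a) still applies.

\section{Conclusion}

Counting the rows moved by a permutation reduces the privacy analysis of \Aloe{} to
separate bounds for its two kinds of noise. At order two, the resulting budget is at
most $\min\{\epsilon_1,8\epsilon_2/\pi^2\}$ for all parameters. It can replace the
printed budget, which is loose by a factor of more than $n-1$ for large $\epsilon_1$
and can be too small for intermediate $\epsilon_1$.

\begin{thebibliography}{9}
\bibitem{lin} Y.~Lin, Q.~Zhang, W.~Ruan, D.~Zhang, J.~Hong, Y.~Wu, H.~Xia, Y.~Mao, and
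S.~Zhong. Towards privacy-preserving LLM inference via covariant obfuscation (technical
report). arXiv:2603.01499, 2026.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer
Security Foundations Symposium}, 2017. arXiv:1702.07476.
\bibitem{metric} K.~Chatzikokolakis, M.~E. Andr\'es, N.~E. Bordenabe, and
C.~Palamidessi. Broadening the scope of differential privacy using metrics. In
\emph{Privacy Enhancing Technologies}, 2013.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In
\emph{IEEE Symposium on Foundations of Computer Science}, 2007.
\bibitem{hm} C.~Harrison and P.~Manurangsi. Exact zCDP characterizations for
fundamental differentially private mechanisms. arXiv:2510.25746, 2025.
\bibitem{bd} R.~Bhatia and C.~Davis. A better bound on the variance. \emph{American
Mathematical Monthly}, 107(4):353--357, 2000.
\bibitem{gu} Y.~Gu, G.~Li, Z.~Zhao, S.~Gao, and R.~Jin. When secrets reveal themselves:
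Vulnerabilities of covariant transformations in private LLM inference and a low-rank
remedy. arXiv:2612.31451, 2026.
\bibitem{veh} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler
divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $E$ be an $n\times2m$ matrix of independent standard Gaussians, and put
\[
V(x)=\big(\tau\M_1(x),\ \tau(W+E)\big).
\]
By \eqref{eq:upload}, $\M(x)$ is obtained from $V(x)$ by rescaling the two blocks,
applying independent keys, and appending the other layers. By data processing, it
suffices to bound $D_\alpha(V(x)\|V(x'))$.

Let $r=d(x,x')<\infty$, and write $x'=hx$ with $h$ a product of $r$ transpositions.
Conjugates of transpositions are transpositions, so $d(hx,hy)=d(x,y)$ for all $y$. Hence
$Z_{x'}=Z_x$, and $\M_1(x')$ has the law of $h\M_1(x)$.

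\subsection{Token Noise}

The triangle inequality and $Z_{x'}=Z_x$ give
\begin{equation}\label{eq:ratio}
p_x(y)\le e^{\epsilon_1r}p_{x'}(y)\qquad\text{for all }y.
\end{equation}
The randomized map $y\mapsto(\tau y,\tau(W+E))$ sends $p_x$ to $V(x)$ and $p_{x'}$ to
$V(x')$. Therefore
\begin{equation}\label{eq:token}
D_\alpha(V(x)\|V(x'))\le D_\alpha(p_x\|p_{x'})\le\epsilon_1r.
\end{equation}

\subsection{Weight Noise}

Let $Y\sim p_x$ be independent of $\tau$ and $E$. Then $V(x')$ has the law of
\[
\big(\tau hY,\ \tau(W+E)\big)=\big(\tau'Y,\ \tau'(h^{-1}W+E')\big),
\qquad\tau'=\tau h,\quad E'=h^{-1}E.
\]
The triple $(\tau',E',Y)$ has the same law as $(\tau,E,Y)$. So the randomized map
$A\mapsto(\tau Y,\tau A)$ sends $\mathcal N(W,I)$ to $V(x)$ and
$\mathcal N(h^{-1}W,I)$ to $V(x')$. Since $h$ moves at most $2r$ tokens, data
processing and the Gaussian formula give
\begin{equation}\label{eq:weight}
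D_\alpha(V(x)\|V(x'))\le\frac\alpha2\|W-h^{-1}W\|_F^2
=\frac\alpha2\sum_{j:\,h(j)\ne j}\|w_j-w_{h(j)}\|^2\le\alpha\Delta^2r.
\end{equation}

Inequalities \eqref{eq:token} and \eqref{eq:weight} prove the first assertion. For the
second, let $i\ne j$ and let $v$ be the difference of the $i$th and $j$th standard basis
vectors. Since $\|v\|^2=2$, \eqref{eq:eps2} gives
\[
\|w_i-w_j\|^2=\frac{\|W_e^Tv\|^2}{\sigma_e^2}+\frac{\|W_hv\|^2}{\sigma_h^2}
\le\frac{2\lambda_1^2(W_e)}{\sigma_e^2}+\frac{2\lambda_1^2(W_h)}{\sigma_h^2}
\le\frac{4\epsilon_2}{\pi^2}.
\]
Thus $2\Delta^2\le8\epsilon_2/\pi^2$. \qed

\section{Proof of Theorem~\ref{thm:recover}}\label{app:recover}

\subsection{Parts (a) and (b)}

As a function of $\epsilon_1$, the first branch of \eqref{eq:claimed} increases until
it meets the constant second branch. Hence
\[
\epsilon_0\ge t-\frac{t^2}{4(n-1)\epsilon_2}
\qquad\text{for }0\le t\le\min\{\epsilon_1,2(n-1)\epsilon_2\}.
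\]
For (a), take $t=\min\{\epsilon_1,\epsilon_2\}$. Then
$\epsilon_0\ge\frac{4n-5}{4n-4}\,t$, and $t$ is a valid budget by
Theorem~\ref{thm:main}. For (b), take $t=6\epsilon_2/5$. Then
$\epsilon_0\ge(\frac65-\frac9{25})\epsilon_2=0.84\,\epsilon_2>8\epsilon_2/\pi^2$, and
Theorem~\ref{thm:main} applies again. \qed

\subsection{Part (c)}

Put $q=e^{-\epsilon_1}$, and let $1\le r=d(x,x')\le n-1$. Choose $z$ with $d(x,z)=1$ and
$d(z,x')=r-1$. Under $p_z$, the ratio $R=p_x/p_z$ has mean $1$, and it lies in
$[q,1/q]$ by \eqref{eq:ratio}. Taking expectations in $(R-q)(1/q-R)\ge0$ gives
$\mathbb E_{p_z}R^2\le1/q-1+q$. Applying \eqref{eq:ratio} to $z$ and $x'$, and summing
over the common support, we get
\[
e^{D_2(p_x\|p_{x'})}=\sum_y\frac{p_x(y)^2}{p_{x'}(y)}
\le e^{\epsilon_1(r-1)}\,\mathbb E_{p_z}R^2\le e^{\epsilon_1r}\big(1-q(1-q)\big).
\]
By data processing, $\log(1-s)\le-s$, and $r\le n-1$, it follows for all parameters that
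\begin{equation}\label{eq:strict}
D_2(\M(x)\|\M(x'))\le\Big(\epsilon_1-\frac{q(1-q)}{n-1}\Big)r.
\end{equation}
From $e^{\epsilon_1}\ge1+\epsilon_1$ and the hypothesis of (c),
\[
q(1-q)\ge\frac{\epsilon_1e^{-\epsilon_1}}{1+\epsilon_1}\ge\frac{\epsilon_1^2}{4\epsilon_2}.
\]
So the budget in \eqref{eq:strict} is at most
$\epsilon_1-\epsilon_1^2/(4(n-1)\epsilon_2)$. This quadratic in $\epsilon_1$ never
exceeds $(n-1)\epsilon_2$, so it is at most $\epsilon_0$ on either branch.

Finally, $\epsilon_1(1+\epsilon_1)\le2e^{\epsilon_1}$. If
$\epsilon_1\le\frac12\log\epsilon_2$, then
$\epsilon_1(1+\epsilon_1)e^{\epsilon_1}\le2\epsilon_2$, and the hypothesis holds. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Write $\sigma=\sigma_e=\sigma_h$, so that $\sigma^2=(nm-1)/(nm)^2\le1/(nm)$. Both weight
matrices have $\lambda_1=1$ and $\lambda_2=0$. Hence
$\epsilon_2=\pi^2/\sigma^2\ge\pi^2nm$, which gives $8n^2\epsilon_2\le\epsilon_2^3$ and
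the last sentence of the theorem.

Label the tokens so that the nonzero row of $W_e$ is row $0$. We compare the prompts
$x=(0,\dots,0)$ and $x'=(1,\dots,1)$. The prompts at finite distance from them are the
$n$ constant prompts, and any two of these are at distance $1$. Put
$q=e^{-\epsilon_1}$. Then $\M_1$ outputs a constant prompt $(J,\dots,J)$, where $J$ is
the input token with probability $p=1/(1+(n-1)q)$ and is each other token with
probability $pq$. The lower bound on $\epsilon_1$ gives $\epsilon_1>1$ and
$q\le1/(8n^2\epsilon_2)\le1/4$.

\subsection{A Test Available to the Server}

The server sees $\tau(J)$. Since $\hat P\hat Q=I$, it can also compute
$\widetilde W_e\widetilde W_h=\Pi W_e^\star W_h^\star\Pi^T$. The diagonal entry of this
product at position $\tau(J)$ is
\[
S=\langle u_J+\xi,\ u_J+\xi'\rangle.
\]
Here $u_J$ is row $J$ of $W_e$, which is a unit vector if $J=0$ and is zero otherwise.
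Given $J$, each of the noise vectors $\xi,\xi'$ has law $\mathcal N(0,\sigma^2I_m)$.

Suppose that $\|\xi\|,\|\xi'\|\le1/3$. Then $S\ge1-\frac23-\frac19=\frac29$ if $J=0$,
and $S\le\frac19$ if $J\ne0$. So the test $S>1/6$ correctly decides whether $J=0$ unless
one of the two norms exceeds $1/3$.

Markov's inequality and $\mathbb E\,e^{\|\xi\|^2/(4\sigma^2)}=2^{m/2}$ give
\[
\Pr[\|\xi\|>1/3]\le e^{m/2-1/(36\sigma^2)}\le e^{-1/(72\sigma^2)}
=e^{-\epsilon_2/(72\pi^2)}\le q^3.
\]
The second inequality uses $m\le1/(n\sigma^2)\le1/(36\sigma^2)$. The last uses
$\epsilon_1\le\epsilon_2/2200$ and $216\pi^2<2200$. Thus, given any value of $J$, the
test errs with probability at most $2q^3\le q^2$.

\subsection{Lower Bound on the Divergence}

Let $a$ and $b$ be the probabilities that $S>1/6$ on inputs $x$ and $x'$, respectively.
Then
\[
a\ge p(1-q^2),\qquad b\le pq+q^2\le q(1+q).
\]
The Cauchy--Schwarz inequality gives $e^{D_2(P\|Q)}\ge P(B)^2/Q(B)$ for every event $B$
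with $Q(B)>0$. Using $\log(1+s)\le s$, and $\log(1-s)\ge-2s$ for $0\le s\le1/2$, we
obtain
\begin{align*}
D_2(\M(x)\|\M(x'))\ge\log\frac{a^2}{b}
&\ge\epsilon_1-2\log\big(1+(n-1)q\big)+2\log(1-q^2)-\log(1+q)\\
&\ge\epsilon_1-2(n-1)q-4q^2-q\\
&\ge\epsilon_1-2nq\\
&\ge\epsilon_1-\frac1{4n\epsilon_2}
\;>\;\epsilon_1-\frac{\epsilon_1^2}{4(n-1)\epsilon_2}.
\end{align*}
Since $\epsilon_1\le\epsilon_2$, the last expression is $\epsilon_0$. As $d(x,x')=1$,
\Aloe{} is not $(2,\epsilon_0,d)$-RmDP. \qed

\end{document}
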